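# A LEAST SQUARES PROOF OF ASYMPTOTIC NORMALITY FOR MINIMUM CRAMÉR-VON MISES DISTANCE ESTIMATION IN CORRECTLY SPECIFIED REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a population is made up of several classes, such as the crops in a satellite image, the class proportions can be estimated by fitting a mixture

$$F_\theta(x)=p_1F_1(x)+\cdots+p_mF_m(x)$$

to unlabelled observations. Here $\theta$ collects the proportions and the parameters of the components. Woodward, Parr, Schucany and Gray (1983) studied the minimum distance estimator (MDE) of $\theta$ based on the Cramér-von Mises distance. Their main theorem applies to a general family of continuous distribution functions that contains the true one at an interior parameter value. It states that the MDE is asymptotically normal if the parameter is identifiable in a strong sense, the distribution function has a uniform first order expansion of full rank, and the densities are continuous in the parameter.

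Their proof, which is given as a sketch, has three stages. The integrating measure, which moves with $\theta$, is replaced by a fixed one. The criterion is then approximated, uniformly on bounded sets of a local parameter, by a functional of the empirical process. Finally, an extension of an argument of Pyke (1970) is invoked to pass to the minimizer of the corresponding functional of a Brownian bridge.

In this report we give a complete proof that needs none of these stages. The usual computing formula shows that the MDE is exactly a least squares estimator, in a norm that depends on the sample but not on $\theta$. If we stay in that norm, the theorem of Pythagoras compares the MDE with a linear regression coefficient, and one variance calculation gives the limit law of that coefficient. Apart from the inequalities of Markov and Chebyshev and Slutsky's lemma, we use only the strong law of large numbers, the Glivenko-Cantelli theorem and the central limit theorem for iid vectors. The hypothesis on densities is not needed, and the other hypotheses are unchanged.

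## 2. The Minimum Distance Estimator as a Least Squares Estimator

Let $\{F_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^k$, be a family of continuous distribution functions on the real line. Let $X_1,X_2,\dots$ be iid with distribution function $F=F_{\theta_0}$, where $\theta_0$ is an interior point of $\Theta$, and let $G_n$ be the empirical distribution function of the first $n$ observations. An MDE is a random vector $\theta_n$ that minimizes

$$W_n(\theta)=\int (G_n-F_\theta)^2\,dF_\theta$$

over $\Theta$. The variables $U_i=F(X_i)$ are iid uniform. After discarding a null set, we may assume that they are distinct and lie in $(0,1)$. The $X_i$ are then distinct and ordered in the same way as the $U_i$.

We first derive the classical computing formula, which Woodward, Gunst, Lindsey and Gray (1983) used to calculate the MDE by nonlinear least squares. Least squares fitting of mixtures to $G_n$ at the sample points goes back to Choi and Bulgren (1968) and Macdonald (1971).

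Let $Y_1<\dots<Y_n$ be the order statistics, and put $v_i=F_\theta(Y_i)$, $v_0=0$ and $v_{n+1}=1$. Since $F_\theta$ is continuous, the substitution $v=F_\theta(x)$ gives

$$
\begin{aligned}
W_n(\theta)&=\sum_{i=0}^n\int_{v_i}^{v_{i+1}}\Big(v-\frac in\Big)^2dv
=\frac13\sum_{i=1}^n\Big[\Big(v_i-\frac{i-1}n\Big)^3-\Big(v_i-\frac in\Big)^3\Big]\\
&=\frac1{12n^2}+\frac1n\sum_{i=1}^n\Big(v_i-\frac{i-1/2}{n}\Big)^2 .
\end{aligned}
$$

For functions $f$ and $g$ write

$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(X_i)g(X_i),\qquad |f|_n^2=\langle f,f\rangle_n ,$$

and set

$$e_n=G_n-F-\frac1{2n},\qquad d_\theta=F_\theta-F .$$

Because $G_n(Y_i)=i/n$, the computing formula reads

$$W_n(\theta)=\frac1{12n^2}+|e_n-d_\theta|_n^2. \tag{2.1}$$

The MDE therefore satisfies

$$|e_n-d_{\theta_n}|_n\le |e_n-d_\theta|_n\qquad\text{for every }\theta\in\Theta. \tag{2.2}$$

Take $\theta=\theta_0$, so that $d_\theta=0$. The triangle inequality, (2.2) and (2.1) give

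$$|d_{\theta_n}|_n\le 2|e_n|_n\le 2\,W_n(\theta_0)^{1/2}. \tag{2.3}$$

Finally, $E\,W_n(\theta_0)=n^{-1}\int F(1-F)\,dF=1/(6n)$, and hence

$$|e_n|_n=O_p(n^{-1/2}). \tag{2.4}$$

## 3. Consistency and Asymptotic Distribution

The theorems below were preceded by results of Parr and Schucany (1980) on location and of Parr and de Wet (1981) on a general scalar parameter. For vector parameters, Bolthausen (1977) argued from weak convergence of the empirical process. Pollard (1980) and Millar (1984) developed general theories in normed spaces and Hilbert spaces, and Duchesne, Rioux and Luong (1997) proceeded through the influence function. Two recent treatments use an integrating measure that does not depend on $\theta$. Kim (2026) applies a uniform local quadratic approximation to location-scale families. Okhrin and Zografos (2026) treat a wider class of criteria, using three derivatives and weak convergence of the empirical process.

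We borrow two devices, and prove what we need of each. The first is the projection of a U-statistic, due to Hoeffding (1948). The second is the comparison of a minimum distance estimator with the solution of the linearized problem. This appears in Pollard (1980) and Millar (1984), and in nearly the present form in Pakes and Pollard (1989). The simplification here comes from making the comparison in the sample norm $|\cdot|_n$, in which (2.2) holds exactly.

Let $\|\cdot\|$ be the Euclidean norm. The two conditions of Woodward, Parr, Schucany and Gray (1983) are as follows.

**(C)** Every sequence $t_n\in\Theta$ with $\int(F_{t_n}-F)^2\,dF\to0$ converges to $\theta_0$.

**(D)** For some $\eta:(0,1)\to\mathbb R^k$ with $\int_0^1\|\eta(u)\|^2du<\infty$,

$$\sup_x\big|F_\theta(x)-F(x)-(\theta-\theta_0)'\eta(F(x))\big|=o(\|\theta-\theta_0\|)\qquad\text{as }\theta\to\theta_0 .$$

Notes:

1) The supremum in (D) need only be taken over those $x$ with $0<F(x)<1$.

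2) Condition (C) forces $\theta_0$ to be identifiable. For a mixture, $\Theta$ must therefore fix the labelling of the components.

Define the $k\times k$ matrices

$$A=\int_0^1\eta(u)\eta(u)'\,du,\qquad 
B=\int_0^1\!\!\int_0^1\{\min(u,v)-uv\}\,\eta(u)\eta(v)'\,du\,dv,$$

and the functions

$$h(u,v)=\eta(u)\big(1\{v\le u\}-u\big),\qquad \psi(v)=\int_0^1h(u,v)\,du .$$

The variables $1\{U_1\le u\}-u$ have mean zero and covariance function $\min(u,v)-uv$. By Fubini's theorem, $\psi(U_1)$ has mean zero and covariance matrix $B$.

**Theorem 1.** *In the setting of Section 2, condition (C) implies that $\theta_n\to\theta_0$ almost surely.*

**Proof.** Let $\Delta_n=\sup_x|G_n(x)-F(x)|$. The function $d_\theta$ is continuous, is bounded by 1 in absolute value, and has total variation at most 2. Thus $d_\theta^2$ has total variation at most 4, and integration by parts gives

$$\Big|\int d_\theta^2\,d(G_n-F)\Big|=\Big|\int (G_n-F)\,d(d_\theta^2)\Big|\le4\Delta_n$$

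for every $\theta$. Since $W_n(\theta_0)\le\Delta_n^2$, it follows from (2.3) that

$$\int d_{\theta_n}^2\,dF\le|d_{\theta_n}|_n^2+4\Delta_n\le4\Delta_n^2+4\Delta_n .$$

The right side tends to zero almost surely by the Glivenko-Cantelli theorem, so (C) applies. ∎

**Theorem 2.** *In the setting of Section 2, suppose that (C) and (D) hold and that $A$ is nonsingular. Then*

$$\sqrt n\,(\theta_n-\theta_0)=A^{-1}\frac1{\sqrt n}\sum_{j=1}^n\psi(U_j)+o_p(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,\,A^{-1}BA^{-1}).$$

**Proof.** Translate $\Theta$ so that $\theta_0=0$. For $t\in\mathbb R^k$ let $\ell_t(x)=t'\eta(F(x))$. Then $|\ell_t|_n^2=t'A_nt$ and $\langle e_n,\ell_t\rangle_n=t'S_n$, where

$$A_n=\frac1n\sum_{i=1}^n\eta(U_i)\eta(U_i)',\qquad S_n=\frac1n\sum_{i=1}^n e_n(X_i)\,\eta(U_i).$$

By the strong law $A_n\to A$, and $A$ is positive definite. Hence there is a constant $c>0$ such that, with probability tending to one,

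$$|\ell_t|_n\ge2c\|t\|\qquad\text{for all }t\in\mathbb R^k. \tag{3.1}$$

Throughout the proof we may ignore events whose probability tends to zero. In particular we may define $b_n=A_n^{-1}S_n$, the coefficient in the linear regression of the $e_n(X_i)$ on the $\eta(U_i)$.

*(a) The limit law of $b_n$.* We have

$$n\,e_n(X_i)=\Big(\frac12-U_i\Big)+\sum_{j\ne i}\big(1\{U_j\le U_i\}-U_i\big).$$

With $\rho_{ij}=h(U_i,U_j)-\psi(U_j)$ for $i\neq j$, this gives

$$S_n=\frac{n-1}{n^2}\sum_{j}\psi(U_j)+\frac1{n^2}\sum_{i\ne j}\rho_{ij}+\frac1{n^2}\sum_i\Big(\frac12-U_i\Big)\eta(U_i). \tag{3.2}$$

The last term is $O_p(1/n)$ because $\eta$ is integrable. For the middle term, note that $\rho_{ij}$ integrates to zero over either of $U_i$ and $U_j$ when the other is held fixed. So $E\,\rho_{ij}'\rho_{lm}=0$ unless $\{i,j\}=\{l,m\}$, and

$$E\Big\|\sum_{i\ne j}\rho_{ij}\Big\|^2\le2n^2\,E\|\rho_{12}\|^2 .$$

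The expectation on the right is finite because $\eta$ is square integrable. The middle term of (3.2) is therefore also $O_p(1/n)$. By the central limit theorem and Slutsky's lemma,

$$\sqrt n\,b_n=A^{-1}\frac1{\sqrt n}\sum_{j=1}^n\psi(U_j)+o_p(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,\,A^{-1}BA^{-1}). \tag{3.3}$$

*(b) The rate of $\theta_n$.* Let $\omega(r)$ be the supremum of the left side of (D) over all $\theta\in\Theta$ with $\|\theta\|\le r$. Then $\omega(0)=0$, $\omega(r)=o(r)$ as $r\to0$, and

$$|d_\theta-\ell_\theta|_n\le\omega(\|\theta\|)\qquad\text{for all }\theta\in\Theta. \tag{3.4}$$

By Theorem 1, $\omega(\|\theta_n\|)\le c\|\theta_n\|$ with probability tending to one. Then (3.1), (3.4) and (2.3) give

$$c\|\theta_n\|\le|\ell_{\theta_n}|_n-\omega(\|\theta_n\|)\le|d_{\theta_n}|_n\le2|e_n|_n .$$

By (2.4), $\theta_n=O_p(n^{-1/2})$. The same is true of $b_n$ by (3.3), so

$$\delta_n:=\omega(\|\theta_n\|)+\omega(\|b_n\|)=o_p(n^{-1/2}).$$

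*(c) Comparison of $\theta_n$ with $b_n$.* Since $0$ is an interior point of $\Theta$, we have $b_n\in\Theta$ with probability tending to one. Take $\theta=b_n$ in (2.2) and apply (3.4) to each side. This yields

$$|e_n-\ell_{\theta_n}|_n\le|e_n-\ell_{b_n}|_n+\delta_n. \tag{3.5}$$

The residual $e_n-\ell_{b_n}$ is orthogonal to every $\ell_t$, because $\langle e_n-\ell_{b_n},\ell_t\rangle_n=t'(S_n-A_nb_n)=0$. In particular its norm is at most $|e_n|_n$. Using in turn (3.1), the theorem of Pythagoras, (3.5) and (2.4), we obtain

$$
\begin{aligned}
4c^2\|\theta_n-b_n\|^2\le|\ell_{\theta_n}-\ell_{b_n}|_n^2
&=|e_n-\ell_{\theta_n}|_n^2-|e_n-\ell_{b_n}|_n^2\\
&\le2\delta_n|e_n|_n+\delta_n^2=o_p(1/n).
\end{aligned}
$$

Thus $\sqrt n\,(\theta_n-b_n)\to0$ in probability, and the theorem follows from (3.3). ∎

## 4. Concluding Remarks

Theorems 1 and 2 contain the two asymptotic theorems of Woodward, Parr, Schucany and Gray (1983). Their additional assumption, that the density $f_\theta(x)$ is continuous at $\theta_0$ for every $x$, serves to replace $dF_\theta$ by $dF$ in the criterion. Identity (2.1) removes $\theta$ from the integrating measure without error, so densities need not exist.

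The minimum also need not be attained. Suppose only that $W_n(\theta_n)\le\inf_\Theta W_n+\varepsilon_n^2$, for nonnegative constants $\varepsilon_n=o(n^{-1/2})$. Then $\varepsilon_n$ is added to the right side of (2.2), to the bounds on $|d_{\theta_n}|_n$ in (2.3), and to $\delta_n$. With these changes both proofs go through.

The argument assumes that the model contains the true distribution, since this is what makes $|e_n|_n$ small. It gives no limit law under misspecification, as when a mixture of normals is fitted to heavy tailed components. For any particular family, conditions (C) and (D) and the rank of $A$ must still be checked.
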